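# Robust Characterizations of Orthogonal Arrays: Repairing k-wise Independence without Enlarging the Sample Space

Claude

*Autonomous unpublished manuscript*

**Abstract**

An $N\times n$ array over an alphabet of size $q$ is an *orthogonal array* of strength $k$ if a random row is uniform $k$-wise independent. This forces $N=\lambda q^k$ for an integer $\lambda$, the *index*. Known robust characterizations of $k$-wise independence repair a distribution by mixing it with others, and the result need not fit in the original sample space. We ask how many rows must be rewritten when the number of rows cannot change.

For fixed $n>k\ge2$, we show that an array of integer index whose $k$-wise marginals are $\epsilon$-close to uniform becomes an orthogonal array after an $\epsilon^{\Omega(1)}$ fraction of its rows is rewritten, once $\epsilon$ is small enough. The bound depends on neither the alphabet nor the index. We also show that for every array of index $\lambda$, the fraction to be rewritten is at most $\lambda+1$ times its statistical distance to $k$-wise independence, up to an additive $o(1)$ as $N\to\infty$. For every $k$ and $\lambda$, no smaller factor works for all $n$. The proofs combine linear programming duality, hypergraph removal, pseudorandom matchings and Keevash's decomposition theorem.

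## 1 Introduction

Limited independence is useful mainly because it can be realized on small sample spaces. A derandomized algorithm enumerates the sample space, a hashing scheme stores a pointer into it, and an experimenter pays for each of its points. So when a sample space turns out to be slightly defective, one would like to correct it at its present size.

A *robust characterization* says that an object which nearly satisfies the conditions defining a property is near an object which satisfies them exactly. For $k$-wise independence over the Boolean cube, such results are due to Alon, Goldreich and Mansour [2], Alon et al. [1], and O'Donnell and Zhao [19]. Rubinfeld and Xie [24] treated arbitrary product spaces. In all these works the nearby object is a *distribution*, with no constraint on its support or its probabilities. We study the same question for the *sample space*.

**Orthogonal Arrays.** Let $\Sigma=\{0,\dots,q-1\}$. An *array of index* $\lambda$, where $\lambda$ is a positive integer, is a list $A$ of $N=\lambda q^k$ points of $\Sigma^n$, called its rows. Repetitions are allowed. Let $D_A$ be the distribution of a uniformly random row. Then $A$ is an *orthogonal array* if the restriction of $D_A$ to any $k$ coordinates is uniform. Index one gives the smallest conceivable $k$-wise independent sample spaces. These are the MDS codes and, for $k=2$, the systems of mutually orthogonal Latin squares.

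There are three natural measures of how far $A$ is from being orthogonal.

- The *local error* $\mathrm{err}(A)$ is the sum, over all $k$-sets of coordinates, of the $\ell_1$-distance between the marginal of $D_A$ and the uniform distribution.
- The *distribution distance* $\Delta_{\rm dist}(A)$ is the statistical distance from $D_A$ to the nearest uniform $k$-wise independent distribution. This is the quantity bounded in [24].
- The *row distance* $\Delta_{\rm row}(A)$ is the least fraction of rows that must be rewritten to obtain an orthogonal array. It is $\infty$ if there is no orthogonal array of this size.

Clearly $\Delta_{\rm dist}(A)\le\Delta_{\rm row}(A)$. We bound the row distance from above by each of the other two measures.

### 1.1 Our Results

Throughout, $n>k\ge2$ are fixed and $m=\binom nk$. Constants may depend on $n$ and $k$, but never on $q$ or $\lambda$.

**Theorem 1.1 (First Main Theorem).** *There are constants $\epsilon_0,\alpha\in(0,1)$ such that, for every alphabet and every index, every array $A$ with $\mathrm{err}(A)\le\epsilon_0$ satisfies*
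$$\Delta_{\rm row}(A)\le \mathrm{err}(A)^{\alpha}.$$

The alphabet size need not be a prime power, the errors may be placed arbitrarily, and there is no additive term. For instance, every array of $q^k$ rows that is almost an MDS code agrees with an MDS code on almost all its rows.

Our second result applies to all arrays, including those with large error. It measures the cost of keeping the sample space fixed.

**Theorem 1.2 (Second Main Theorem).** *For every $\delta>0$ there is $N_0$ such that every array $A$ of index $\lambda$ with at least $N_0$ rows, over any alphabet, satisfies*
$$\Delta_{\rm row}(A)\le\min\{\lambda+1,\ 2+2\ln m\}\cdot\Delta_{\rm dist}(A)+\delta .$$

At index one, repairing the sample space thus costs at most twice as much as repairing the distribution, up to $o(1)$. Every upper bound on $\Delta_{\rm dist}$, such as the Fourier bound of [24, Theorem 1.1], becomes a bound on $\Delta_{\rm row}$. The factor $\lambda+1$ is the best one that does not depend on $n$.

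**Theorem 1.3.** *Fix $k\ge2$, $\lambda\ge1$ and $\delta>0$. For every sufficiently large $n$ there are $c>0$ and arrays $A$ of index $\lambda$, over arbitrarily large alphabets, with*
$$\Delta_{\rm dist}(A)\le c\qquad\text{and}\qquad\Delta_{\rm row}(A)\ge(\lambda+1-\delta)c .$$

For large index the two distances differ by at most $\lambda^{-\Omega(1)}$. This last statement also holds for non-uniform $k$-wise independence over product spaces (Theorem 6.1).

Theorem 1.1 yields a test for orthogonal arrays that reads $O(q^{k/2})$ rows for any fixed distance parameter (Section 5.3). Our exponent $\alpha$ is very small, and we do not determine its best value.

### 1.2 Techniques

**Previous Techniques.** In [2, 24], each unwanted Fourier coefficient is cancelled by mixing in uniform distributions on solution sets of a linear congruence. In [19] the mixing distribution comes from linear programming duality. Rounding such a mixture to multiples of $1/N$ is easy when $N$ is a large power of $q$, and we treat this range in Section 3. At index one there are more constraints than rows, and even the existence of an orthogonal array is a difficult theorem [16].

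That theorem decomposes hypergraphs which are pseudorandom around *every* small set of vertices. Small local error is only a statement about averages. Some letters or tuples of letters may be entirely wrong, and deleting the rows through them can damage other tuples.

**Arrays with Small Local Error.** We let a linear program decide which rows to delete. It keeps as much of $D_A$ as possible and adds a measure of density at most $2$. To bound its value, we show that the tails of an optimal dual solution obey a differential inequality and hence decay polynomially. This step is in the spirit of Widman's hole-filling argument [26].

Since the added measure has bounded density, it can be rounded. We keep the old rows at random and set aside a random reserve. We then add most of the new rows by a hypergraph matching, and finish inside the reserve. The scheme of reserving, matching and covering is standard in design theory [15, 10].

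**Arbitrary Arrays.** An optimal fractional repair may add a highly concentrated measure. The hypergraph removal lemma lets us replace it by a measure of bounded density with nearly the same marginals. The remaining loss comes from resolving conflicts among the old rows. This is a covering problem, to which we apply threshold rounding [14] and randomized rounding [20].

### 1.3 Other Related Research

Recent closeness bounds for non-uniform marginals appear in [3, 5]. They too produce a distribution. Gladkov, Kolesnikov and Zimin [9] proved boundedness of dual solutions for a related linear program when $(n,k)=(3,2)$.

Orthogonal arrays exist for all large indices [21, 17], and with index one for all large alphabets [16]. Explicit constructions for arbitrary alphabets are in [12]. These results do not place the array near a prescribed one. Completion theorems for Latin squares and their orthogonal systems, such as [4], assume sparsity conditions at every row, column and symbol. Garbe et al. [8] approximate limit objects by Latin squares using a matching followed by Keevash's theorem, as we do in Section 5.

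The closest precedent for Theorem 1.2 is the asymptotic equality of integer and fractional packing numbers of graphs [13] and hypergraphs [22]. There the packing need not be exact and no copies are prescribed. Theorem 1.3 shows that equality fails in our setting.

### 1.4 Organization

Section 2 fixes notation and states the results we import. Section 3 handles small alphabets. Section 4 gives the fractional repair, and Section 5 rounds it and proves Theorem 1.1. Section 6 proves Theorem 1.2, and Section 7 proves Theorem 1.3.

## 2 Preliminaries

Measures are non-negative, and $U$ is the uniform distribution on $\Sigma^n$. For a measure $\mu$, write $|\mu|$ for its mass, $\mu_S$ for its marginal on $S\subseteq[n]$, and $\mu(F)=\sum_x\mu(x)F(x)$. The measure with density $f$ with respect to $U$ is $fU$. We write $F_+=\max(F,0)$ and $F_-=\max(-F,0)$.

The letter $S$ always denotes a $k$-subset of $[n]$. Put
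$$\mathrm{err}(\mu)=\sum_S\|\mu_S-U_S\|_1,\qquad C_0=\sum_{T\subseteq[n],\,|T|\le k}2^{|T|}.$$
We call $\mu$ *$k$-wise uniform* if $\mathrm{err}(\mu)=0$. Note that $m\ge3$.

### 2.1 Cells and Lines

A *cell* of type $S$ is a set $\{x\in\Sigma^n:x_S=z\}$. Each point lies in $m$ cells. An array of index $\lambda$ is orthogonal exactly when each cell contains $\lambda$ rows. A *$\lambda$-packing* is a list of points with at most $\lambda$ in each cell. We write $\bar f(e)$ for the average of $f$ over a cell $e$.

A *line* $\ell=(T,z,i)$ consists of a $(k-1)$-set $T$, a tuple $z\in\Sigma^T$ and a *direction* $i\notin T$. Its cells are $\ell(v)=\{x:x_T=z,\ x_i=v\}$ for $v\in\Sigma$.

Let $G$ be a set of cells, of *density* $d=|G|/(mq^k)$.

- $G$ is *balanced* if, for every $T$ with $|T|\le k$ and every $z\in\Sigma^T$, the number of cells of $G$ of type $S$ on which $x_T=z$ is the same for all $S\supseteq T$.
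- $G$ is *$(c,s)$-typical* if, for any $j\le s$ distinct lines $\ell_1,\dots,\ell_j$ with the same direction, there are $(1\pm c)d^jq$ letters $v$ with $\ell_1(v),\dots,\ell_j(v)\in G$.
- A *decomposition* of $G$ is a set of points with exactly one in each cell of $G$ and none in any other cell.

Balance is a linear condition on the indicator of $G$. It holds for the set of all cells and for the $m$ cells of a single point. It therefore holds whenever the indicator of $G$ is a linear combination of these.

### 2.2 Imported Theorems

**Theorem 2.1** (Keevash [16, Theorem 1.7], for the complete $k$-graph on $n$ vertices). *There are constants $s,b$ such that the following holds for all large $q$. Every balanced $(c,s)$-typical set of cells with density $d\ge q^{-1/b}$ and $c\le d^b/b$ has a decomposition.*

**Theorem 2.2** (Ehard, Glock and Joos [6, Theorem 1.2]). *Let $r\ge2$, $\eta\in(0,1)$ and $\xi=\eta/(50r^2)$, and let $\Lambda$ be sufficiently large. Let $H$ be an $r$-uniform hypergraph with degrees at most $\Lambda$, pair degrees at most $\Lambda^{1-\eta}$, and at most $\exp(\Lambda^{\xi^2})$ edges. Given at most $\exp(\Lambda^{\xi^2})$ sets $W$ of edges, each of size at least $\Lambda^{1+\eta}$, there is a matching that contains $(1\pm\Lambda^{-\xi})|W|/\Lambda$ edges of every given $W$.*

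**Theorem 2.3** (Hypergraph removal [11, 18, 23]). *For every $\beta>0$ there is $\eta>0$ with the following property. If at most $\eta q^n$ points have all their cells in a set $G$, then these points can be covered by at most $\beta q^k$ cells.*

**Theorem 2.4** (Density Hales–Jewett [7]). *For all $p\ge2$ and $\delta>0$ there is $d\ge2$ such that every subset of $\mathbb Z_p^d$ of density at least $\delta$ contains a coset of $\langle v\rangle$ for some non-zero $v\in\{0,1\}^d$.*

We also use the Chernoff–Hoeffding bounds and McDiarmid's bounded differences inequality.

## 3 Warm-up: Small Alphabets

When powers of $q$ are affordable, an inclusion–exclusion argument of the kind used in [21] suffices.

**Lemma 3.1.** *There is a constant $C_1$ such that $\Delta_{\rm row}(A)\le C_1q^{3n}\mathrm{err}(A)$ whenever the right-hand side is at most $1$.*

*Proof.* Suppose that integer-valued functions $E_S$ on $\Sigma^S$ are *consistent*, meaning that their marginal $E_T$ on any $T$ does not depend on the choice of $S\supseteq T$. Define
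$$h(x)=\sum_{|T'|\le k}\ \sum_{T\subseteq T'}(-1)^{|T'\setminus T|}E_T(x_T)\,\mathbf 1[x_i=0\text{ for all }i\notin T].$$
Take the marginal on $S$. If $T'\not\subseteq S$, the inner terms cancel in pairs. The terms with $T'\subseteq S$ sum to $E_S$ by Möbius inversion. So $h$ is an integer-valued function with marginals $E_S$, and $\|h\|_\infty\le C_0\max_S\|E_S\|_1$.

Let $\epsilon=\mathrm{err}(A)$, which we may assume is positive. Then $\epsilon N$ is a positive integer. Let $r$ be the least multiple of $q^k$ that is at least $\frac12C_1q^{3n}\epsilon N$. Thus $r\le C_1q^{3n}\epsilon N\le N$.

Delete $r$ random rows. The number deleted from a cell $e$ has variance at most $rD_A(e)$. By Cauchy–Schwarz, for some outcome the remaining counts $c(e)$ satisfy
$$\sum_e\Big|c(e)-\frac{N-r}{q^k}\Big|\le\epsilon N+m\sqrt{rq^k}.$$
Put $u=\lfloor r/q^n\rfloor$. The integers $\lambda-c(e)-uq^{n-k}$ form a consistent family, and the corresponding $h$ satisfies
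$$\|h\|_\infty\le C_0\big(q^n+\epsilon N+m\sqrt{rq^k}\big)\le u$$
if $C_1$ is large enough. Add $u+h(x)\ge0$ copies of each point $x$. Every cell now contains $\lambda$ rows, so the result is an orthogonal array with $N$ rows. ∎

## 4 Fractional Repair with Bounded Density

**Lemma 4.1.** *There are constants $C_2\ge1$ and $\alpha_0\in(0,1)$ with the following property. For every measure $\mu$ on $\Sigma^n$ there are a measure $\mu'\le\mu$ and a function $f:\Sigma^n\to[0,2]$ such that $\mu'+fU$ is $k$-wise uniform and*
$$|\mu'|\ge1-C_2\,\mathrm{err}(\mu)^{\alpha_0}.$$

*Proof.* Let $\epsilon=\mathrm{err}(\mu)$. Maximize $|\mu'|$ subject to $0\le\mu'\le\mu$, $0\le f\le2$ and $(\mu'+fU)_S=U_S$ for all $S$. The choice $\mu'=0$, $f=1$ is feasible, so we may assume $0<\epsilon<1$. Let $V$ be the optimal value, and let $P=\mu'+fU$ for an optimal solution.

By duality there is a function $F(x)=\sum_SF_S(x_S)$ with
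$$V=U(F)+\mu\big((1-F)_+\big)+2U(F_-).\tag{1}$$
By complementary slackness, $\mu'=0$ where $F>1$, while $f=0$ where $F>0$ and $f=2$ where $F<0$. Hence
$$P(x)=0\ \text{ if }F(x)>1,\qquad P(x)\ge2U(x)\ \text{ if }F(x)<0.\tag{2}$$

Among all representations $F=\sum_SF_S$, choose one of least *cost* $\sum_SU(|F_S|)$. For $t\ge0$ define
$$H_{S,t}=\operatorname{sign}(F_S)(|F_S|-t)_+,\qquad H_t=\sum_SH_{S,t},$$
$$\Phi(t)=\sum_SU(|H_{S,t}|),\qquad\psi(t)=\sum_S\Pr_U[|F_S|>t].$$
Then $\Phi$ is continuous, and $\Phi'=-\psi$ except at finitely many points. Also $|F-H_t|\le mt$. The function $H_t$ vanishes outside $E_t=\{x:\max_S|F_S(x_S)|>t\}$, and both $U(E_t)$ and $P(E_t)$ are at most $\psi(t)$.

**Claim 4.2.** $\Phi(t)\le C_0\,U(|H_t|)$.

*Proof.* The Efron–Stein decomposition of $H_t$ is
$$H_t=\sum_{|T'|\le k}\ \sum_{T\subseteq T'}(-1)^{|T'\setminus T|}\,\mathbf E_U[H_t\mid x_T].$$
It gives a representation of $H_t$ of cost at most $C_0U(|H_t|)$. The functions $F_S-H_{S,t}$ represent $F-H_t$ at cost $\Phi(0)-\Phi(t)$. Together these represent $F$, so the two costs sum to at least $\Phi(0)$. ∎

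**Claim 4.3.** $U(|H_t|)\le(1+3mt)\,\psi(t)$.

*Proof.* By (2), $H_t\le1+mt$ on the support of $P$, and $P\ge2U$ wherever $H_t<-mt$. Since $P$ is $k$-wise uniform,
$$U(H_t)=P(H_t)\le(1+mt)\psi(t)-2\Big(U\big((H_t)_-\big)-mt\,\psi(t)\Big).$$
Now use $|H_t|=H_t+2(H_t)_-$. ∎

The two claims give $\Phi(0)\le C_0m$ and $\Phi\le-C_0(1+3mt)\Phi'$. With $a=1/(3mC_0)$, the function $\Phi(t)(1+3mt)^a$ is therefore non-increasing. It follows that
$$\Phi(t)=O(t^{-a}),\qquad t\psi(t)\le2\Phi(t/2)=O(t^{-a}).\tag{3}$$

Let $G=F-H_t$. It is a sum of $m$ functions, each depending on $k$ coordinates and bounded by $t$, so $\mu(G)\le U(G)+t\epsilon$. Likewise $\mu(E_t)\le\psi(t)+\epsilon$ and $|\mu|\ge1-\epsilon$. Pointwise,
$$(1-F)_+\ge1-G-(1+mt)\mathbf 1_{E_t}.$$
Substituting in (1) gives
$$V\ge1-\epsilon+U(H_t)-t\epsilon-(1+mt)(\psi(t)+\epsilon).$$
Since $U(H_t)\ge-\Phi(t)$, (3) shows that $V\ge1-O(t^{-a}+t\epsilon)$ for $t\ge1$. Take $t=\epsilon^{-1/2}$. ∎

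## 5 From Fractional Repairs to Orthogonal Arrays

### 5.1 The Rounding Theorem

**Theorem 5.1.** *There is a constant $\gamma>0$ such that the following holds for all large $q$ and all $\lambda\le q^\gamma$. Let $B$ be a $\lambda$-packing. Suppose that $w:B\to[0,1]$ and $f:\Sigma^n\to[0,q^\gamma]$ satisfy*
$$\sum_{\rho\in B,\ \rho\in e}w(\rho)+\lambda\bar f(e)=\lambda\qquad\text{for every cell }e.\tag{4}$$
*Then some orthogonal array with $N=\lambda q^k$ rows contains at least $\sum_\rho w(\rho)-2q^{-\gamma}N$ rows of $B$, counted with multiplicity.*

*Proof.* We take $\gamma$ small in terms of $n$ and $k$, and then $q$ large. The constants in $O(\gamma)$ depend only on $n$ and $k$. "With high probability" means with probability $1-\exp(-q^{\Omega(1)})$, which permits union bounds over polynomially many events.

Put $\delta=q^{-\gamma}$ and $\beta=\delta/2$. Replace $w$ by $(1-\delta)w$ and $f$ by $(1-\delta)f+\delta$. This preserves (4) and lowers $\sum w$ by at most $\delta N$. Now $w\le1-\delta$ and $\delta\le f\le q^\gamma$.

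**Step 1: keeping rows and choosing a reserve.** Give each cell $\lambda$ *slots*. Assign to each row of $B$ one slot in each of its $m$ cells, using no slot twice. This is possible because $B$ is a $\lambda$-packing.

Keep each row $\rho$ independently with probability $w(\rho)$. With high probability at least $\sum w-\delta N$ rows are kept. A slot $\sigma$ is *free* if it is not assigned to a kept row. This has some probability $p(\sigma)\ge\delta$.

If the first slot $\sigma$ of a cell is free, *reserve* it independently with probability $\beta/p(\sigma)$. Let $R$ be the set of cells with a reserved slot. Each cell lies in $R$ with probability exactly $\beta$.

Call a slot *available* if it is free and not reserved. Put $g=f-\beta/\lambda$, so that $g\ge\beta$. By (4), the expected number of available slots in a cell $e$ is
$$a(e)=\lambda\bar g(e)\ge\beta.$$

Group the slots into *units*. The $m$ slots of a row form one unit, and each unassigned slot is a unit by itself. The states of different units are independent.

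Call a point *degenerate* if it agrees with some row of $B$ in at least $k+1$ coordinates. For a non-degenerate point, slots taken from different cells of that point lie in different units.

Each cell contains at most $\binom n{k+1}\lambda q^{n-k-1}$ degenerate points. Indeed, fix the $k+1$ coordinates of agreement, and choose among them a coordinate $i$ that the cell leaves free. Once all coordinates other than $i$ are fixed, at most $\lambda$ rows are possible, and so at most $\lambda$ values of $x_i$.

**Step 2: three estimates.** A *candidate* is a non-degenerate point $x$ together with one slot from each of its cells. Give it the weight
$$\pi(x)=\frac{\theta\,g(x)}{\prod_{e\ni x}a(e)}\le1,\qquad\text{where }\theta=\beta^mq^{-\gamma}.$$
For a slot $\sigma$, let $Y_\sigma$ be the total weight of the candidates through $\sigma$ whose other $m-1$ slots are available. Put $\Lambda_0=\theta q^{n-k}/\lambda=q^{n-k-O(\gamma)}$. We claim that with high probability:

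(a) $Y_\sigma=\Lambda_0\pm2q^{n-k-1/3}$ for every slot $\sigma$.

(b) Every cell contains at least $\frac34\beta^{m-1}q^{n-k}$ points whose other $m-1$ cells lie in $R$.

(c) For any $j\le s$ distinct lines with the same direction, where $s$ is from Theorem 2.1, there are $\beta^jq\pm q^{2/3}$ letters $v$ with $\ell_1(v),\dots,\ell_j(v)\in R$.

To prove (a), let $\sigma$ belong to a cell $e$ of type $S_0$. By independence of the units,
$$\mathbf E\,Y_\sigma=\sum_{x\in e\text{ non-degenerate}}\frac{\theta g(x)}{a(e)}=\Lambda_0\pm q^{n-k-1+O(\gamma)}.$$
For $j\ge1$, consider the slots of those cells that meet $e$ and have a type $S$ with $|S\setminus S_0|=j$. There are at most $m\lambda q^j$ of them, and each shares at most $\lambda^mq^{n-k-j}$ candidates with $\sigma$. A unit has at most $m$ slots, so the squared effects of the units on $Y_\sigma$ sum to at most $q^{2(n-k)-1+O(\gamma)}$. McDiarmid's inequality gives (a).

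The same bound on the effects proves (b), since the expected number of non-degenerate points counted there is $(1-o(1))\beta^{m-1}q^{n-k}$.

For (c), different letters $v$ involve different units, because a row has only one letter in the common direction. If a row lies in both $\ell_1(v)$ and $\ell_2(v)$, it agrees with the tuples defining the two lines, and these together prescribe at least $k$ coordinates. There are at most $\lambda$ such rows, and the same holds for every pair of the lines. So for all but $\lambda s^2$ letters, the event in (c) has probability exactly $\beta^j$. Hoeffding's inequality gives (c).

Fix an outcome in which (a)–(c) hold and enough rows are kept.

**Step 3: filling almost all available slots.** Form an $m$-uniform hypergraph on the available slots. Include each candidate whose slots are all available independently with probability $\pi(x)$. By (a) and the Chernoff bound, we may fix an outcome in which all degrees are $(1\pm q^{-1/4})\Lambda_0$. Pair degrees are at most $\lambda^mq^{n-k-1}$.

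Apply Theorem 2.2 with $r=m$, $\eta=1/(2n)$ and $\Lambda=(1+q^{-1/4})\Lambda_0$. Since $\Lambda^\eta\le q^{1/2}\le\Lambda$, the condition on pair degrees holds for small $\gamma$. For each line whose cells have at least $q^{2/3}$ available slots, let $W$ be the set of edges using one of these slots. An edge uses at most one of them. So $|W|$ is the sum of their degrees, which is at least $\Lambda^{1+\eta}$.

Add the points of the resulting matching as new rows. Call the available slots that it misses *leftover*. Each line has at most
$$\max\{q^{2/3},\ \lambda q(q^{-\xi/2}+2q^{-1/4})\}\le q^{1-\zeta}\tag{5}$$
leftover slots. Here $\zeta=\xi/4$ does not depend on $\gamma$, and we take $\gamma$ much smaller than $\zeta$.

**Step 4: filling the leftover slots.** Process the leftover slots in a fixed order. For a slot of a cell $e$, choose uniformly a point of $e$ whose other $m-1$ cells are unused cells of $R$. Add this point as a row, and mark those $m-1$ cells as used. Abort if some line comes to contain more than $q^{1-\zeta/2}$ used cells.

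Let $e$ have type $S_0$. For $S\ne S_0$, varying one coordinate in $S\setminus S_0$ moves the type-$S$ cell of a point along a line. So until the process aborts, used cells exclude at most $mq^{n-k-\zeta/2}$ points of $e$. By (b), at least $\frac12\beta^{m-1}q^{n-k}$ choices remain.

Fix a line $(T,z,i)$. A step uses at most one of its cells, and does so only if the chosen point has $x_T=z$. Whatever the history, this has probability at most $q^{-|T\setminus S_0|+O(\gamma)}$. It has probability zero unless $e$ agrees with $z$ on $T\cap S_0$.

The cells of type $S_0$ that agree with $z$ in this way can be partitioned into $q^{k-1-|T\cap S_0|}=q^{|T\setminus S_0|}$ lines. By (5), the probability bounds over all steps therefore sum to at most $q^{1-\zeta+O(\gamma)}$. The number of used cells on our line is stochastically dominated by a sum of independent indicators with at most this mean. With high probability it stays below $q^{1-\zeta/2}$, so we may fix a run that does not abort.

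**Step 5: finishing.** Let $G$ be the set of unused cells of $R$. The rows chosen so far meet each cell of $G$ exactly $\lambda-1$ times, and every other cell exactly $\lambda$ times. Hence $G$ is balanced.

By (c) and Step 4, any $j\le s$ distinct lines with the same direction have $\beta^jq\pm q^{1-\zeta/3}$ common letters in $G$. In particular $G$ has density $\beta\pm q^{-\zeta/3}$, and it is $(q^{-\zeta/3+O(\gamma)},s)$-typical. For small $\gamma$, Theorem 2.1 gives a decomposition of $G$. Adding its points completes the orthogonal array. ∎

### 5.2 Proof of Theorem 1.1

Write $\epsilon=\mathrm{err}(A)$, and assume $\epsilon>0$.

Suppose first that $q$ is large and $\lambda\le q^\gamma$. Deleting at most $\epsilon N/2$ rows from overfull cells leaves a $\lambda$-packing $B$. Let $\mu$ give mass $1/N$ to each row of $B$. Then $\mathrm{err}(\mu)\le\epsilon+m\epsilon/2\le m\epsilon$.

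Take $\mu'$ and $f$ from Lemma 4.1, and give a row at the point $x$ the weight $w=\mu'(x)/\mu(x)$. Then (4) holds and $\sum w=N|\mu'|$. Theorem 5.1 yields
$$\Delta_{\rm row}(A)\le C_2(m\epsilon)^{\alpha_0}+2q^{-\gamma}.\tag{6}$$
This bound does not require $\epsilon$ to be small.

Next let $q$ be large and $\lambda>q^\gamma$. Put $\lambda_1=\lfloor q^\gamma/2\rfloor$. Shuffle the rows and cut them into arrays with indices in $[\lambda_1,2\lambda_1)$. In a piece with $N'$ rows, the count in a cell $e$ has mean $N'D_A(e)$ and variance at most this mean. By Cauchy–Schwarz, the expected local error of the piece is at most $\epsilon+m/\sqrt{\lambda_1}$.

Repair each piece by (6), and note that a concatenation of orthogonal arrays is orthogonal. By Jensen's inequality, there is a constant $\alpha_1>0$ such that, for all large $q$ and every index,
$$\Delta_{\rm row}(A)=O(\epsilon^{\alpha_1}+q^{-\alpha_1}).\tag{7}$$

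Finally let $\epsilon\le\epsilon_0$. If $q\le\epsilon^{-1/(6n)}$, Lemma 3.1 gives $\Delta_{\rm row}(A)\le C_1\sqrt\epsilon$. Otherwise $q$ is large, and (7) gives $\Delta_{\rm row}(A)=O(\epsilon^{\alpha_1/(6n)})$. Small enough $\alpha$ and $\epsilon_0$ absorb the constants. ∎

### 5.3 Testing Algorithm and its Analysis

Uniformity on a set of size $M$ can be distinguished from $\ell_1$-distance greater than $\tau$ with $\sqrt M\cdot\mathrm{poly}(1/\tau)$ samples [27].

> **Test-OA**$(A,k,\delta)$
>
> 1. Set $\tau=\min\{\epsilon_0,\delta^{1/\alpha}\}/m$.
> 2. For each $S$, test the projections of random rows to $S$ for uniformity, with distance $\tau$ and error probability $1/(3m)$.
> 3. **Accept** if all $m$ tests accept, and **Reject** otherwise.

**Corollary 5.2.** *Test-OA reads $q^{k/2}\,\mathrm{poly}(1/\delta)$ rows. With probability at least $2/3$, it accepts if $A$ is orthogonal and rejects if $\Delta_{\rm row}(A)>\delta$.*

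*Proof.* Completeness is a union bound. If $\Delta_{\rm row}(A)>\delta$, Theorem 1.1 gives $\mathrm{err}(A)>m\tau$. Some marginal is then more than $\tau$ from uniform. ∎

## 6 Row Distance versus Distribution Distance

Let $D'$ be a distribution at statistical distance $\Delta$ from $D_A$. Give a row $\rho$ at the point $x$ the weight
$$w(\rho)=\min\{1,D'(x)/D_A(x)\},\qquad\text{so that}\qquad\sum_\rho(1-w(\rho))=N\Delta.\tag{8}$$

### 6.1 Large Index and Non-uniform Marginals

**Theorem 6.1.** *The following holds for all $\lambda$ larger than a constant. Let $D'$ be a $k$-wise independent distribution on $\Sigma_1\times\dots\times\Sigma_n$ whose one-dimensional marginal probabilities are multiples of $1/q$. Let $A$ be a list of $N=\lambda q^k$ points, with $D_A$ at statistical distance $\Delta$ from $D'$. Then rewriting at most a $\Delta+\lambda^{-\alpha/3}$ fraction of the rows makes $D_A$ exactly $k$-wise independent, with the same one-dimensional marginals as $D'$.*

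*Proof.* Independently for each row $\rho$, keep it with probability $w(\rho)$, and otherwise replace it by a sample from $(D'-D_A)_+/\Delta$. The laws of the resulting rows average to $D'$.

Choose maps $\phi_i:\Sigma\to\Sigma_i$ that send the uniform distribution to the marginals of $D'$. Replace each entry by an independent uniform preimage. The rows are still independent, and their average law is now $k$-wise uniform on $\Sigma^n$. Each cell count thus has mean $\lambda$ and variance at most $\lambda$, so the expected local error is at most $m/\sqrt\lambda$.

By the inequalities of Markov and Chebyshev, some outcome has local error at most $2m/\sqrt\lambda$ and replaces at most a $\Delta+N^{-1/2}$ fraction of the rows. Apply Theorem 1.1, and then the maps $\phi_i$. For large $\lambda$ we have $N^{-1/2}+(2m/\sqrt\lambda)^\alpha\le\lambda^{-\alpha/3}$. ∎

### 6.2 Smoothing the Added Measure

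**Lemma 6.2.** *For every $\epsilon>0$ there is $K$, independent of $q$, with the following property. If a measure $\nu$ satisfies $\nu_S\le U_S$ for all $S$, then some $f:\Sigma^n\to[0,K]$ satisfies $\sum_S\|\nu_S-(fU)_S\|_1\le\epsilon$.*

*Proof.* By the minimax theorem, it suffices to prove that $\nu(F)-K\,U(F_+)\le\epsilon$ for every $F=\sum_SF_S(x_S)$ with $|F_S|\le1$.

Put $\tau=1/\lceil2m/\epsilon\rceil$, $L=(2/\tau+1)^m$ and $\beta=\epsilon/(2mL)$. Take $\eta$ from Theorem 2.3, and let $K=m/(\tau\eta)$. Since $\nu(F)\le m$, we may assume $U(F_+)<\tau\eta$.

Round each $F_S$ down to a multiple $G_S$ of $\tau$, and put $G=\sum_SG_S$. Then $\Pr_U[G>0]<\eta$. There are at most $L$ vectors $(v_S)$ of rounded values with positive sum. For each of them, apply Theorem 2.3 to the set consisting, for every $S$, of the type-$S$ cells on which $G_S=v_S$.

This covers $\{G>0\}$ by at most $L\beta q^k$ cells, each of $\nu$-measure at most $q^{-k}$. Hence
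$$\nu(F)\le m\tau+\nu(G)\le m\tau+mL\beta\le\epsilon.\qquad∎$$

### 6.3 Resolving Conflicts

From now on $D'$ is a nearest $k$-wise uniform distribution to $D_A$, so $\Delta=\Delta_{\rm dist}(A)$. Let $\kappa=\min\{\lambda+1,2+2\ln m\}$. In every cell, the weights (8) sum to at most $\lambda$.

**Lemma 6.3.** *Some sublist $B$ of $A$ is a $\lambda$-packing with $\sum_{\rho\in B}w(\rho)\ge N(1-\kappa\Delta)$.*

*Proof.* Put $u=1-w$. For the first bound, let $B$ consist of the rows with $w>\lambda/(\lambda+1)$. No cell contains $\lambda+1$ of them. Every other row satisfies $1\le(\lambda+1)u$, so
$$N-\sum_{B}w=|A\setminus B|+\sum_Bu\le(\lambda+1)N\Delta.$$

For the second bound, put $c=2\ln m$ and discard each row independently with probability $\min\{1,cu\}$. A cell with $\lambda+j$ rows, where $j\ge1$, has total $u$-weight at least $j$. So there are at most $mN\Delta$ such cells.

In such a cell, let $j'$ be $j$ minus the number of rows with $cu\ge1$. If $j'\le0$, no excess remains. Otherwise the other rows of the cell have $u$-weight at least $j'$. Let $Y$ count the discarded ones among them. The expected remaining excess is
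$$\mathbf E(j'-Y)_+\le e^{j'-1}\,\mathbf E\,e^{-Y}\le e^{j'-1}e^{-(1-1/e)cj'}\le e^{-1}(e/m)^{j'}\le1/m.$$
Discard the remaining excess rows too. In expectation at most $(c+1)N\Delta$ rows are discarded in all. For some outcome, therefore, $|A\setminus B|+\sum_Bu\le(c+2)N\Delta$. ∎

### 6.4 Proof of Theorem 1.2

By Theorem 6.1 we may assume that $\lambda$ is bounded in terms of $\delta$. Then $q\to\infty$ as $N\to\infty$. Choose $\epsilon>0$ with $\epsilon+C_2\epsilon^{\alpha_0}\le\delta/2$.

Take $B$ from Lemma 6.3, and let $\mu_B$ give mass $w(\rho)/N$ to each row $\rho$ of $B$. Then $\mu_B\le D'$. Applying Lemma 6.2 to $D'-\mu_B$ gives $f_0:\Sigma^n\to[0,K]$ such that $\mu=\mu_B+f_0U$ has $\mathrm{err}(\mu)\le\epsilon$.

Lemma 4.1 now gives a $k$-wise uniform measure $t\mu+f_1U$, with functions $0\le t\le1$ and $0\le f_1\le2$. The mass removed from $\mu$ is at most $\epsilon+C_2\epsilon^{\alpha_0}\le\delta/2$.

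The row weights $tw$ and the density $tf_0+f_1\le K+2$ satisfy (4), and
$$\sum_B tw\ge N(1-\kappa\Delta-\delta/2).$$
For large $q$ we have $\lambda\le q^\gamma$, $K+2\le q^\gamma$ and $2q^{-\gamma}\le\delta/2$. Theorem 5.1 gives $\Delta_{\rm row}(A)\le\kappa\Delta+\delta$. ∎

**Remark 6.4.** Theorem 1.2 does not extend to all product spaces under the divisibility conditions alone. Take $k=3$, alphabet sizes $(6t,6,6,6,6)$ and $N=216t$. In an orthogonal array, the $36$ rows with a given first letter would form two orthogonal Latin squares of order $6$. No such pair exists [25].

## 7 Optimality of the Factor λ + 1

We first build a configuration that is cheap to repair fractionally but must lose nearly all its rows in an integral repair. Put $p=\lambda+1$.

**Lemma 7.1.** *For every $\eta>0$ and all large $n$ there is a non-empty list $\Gamma$ of points, over some finite alphabet, such that:*

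1. *every cell contains either $0$ or $p$ points of $\Gamma$;*
2. *every $\lambda$-packing contained in $\Gamma$ has at most $\eta|\Gamma|$ points.*

*Proof.* Take $d$ from Theorem 2.4 for density $\eta$. Let $v_1,\dots,v_J$ be the non-zero vectors of $\{0,1\}^d$. The subgroups $\langle v_j\rangle$ of $\mathbb Z_p^d$ have order $p$, and any two of them intersect trivially. For $n\ge kJ$, choose disjoint $k$-sets $S_1,\dots,S_J\subseteq[n]$. Let $\mathcal S$ be the family of all other $k$-sets.

The points of $\Gamma$ are indexed by pairs $(r,u)\in\mathbb Z_p^d\times\mathbb Z_p^{\mathcal S}$. The letter in coordinate $i$ has two components.

- The first is the coset $r+\langle v_j\rangle$ if $i\in S_j$, and $r$ itself if $i$ lies in no $S_j$.
- The second is the tuple $(u_S:S\in\mathcal S,\ i\notin S)$.

The letters on $S_j$ reveal exactly $r+\langle v_j\rangle$ and all of $u$. A set $S\in\mathcal S$ either meets two of the $S_j$ or contains a coordinate outside all of them. Its letters therefore reveal exactly $r$ and all entries of $u$ other than $u_S$. In both cases $p$ indices remain possible, which proves the first property.

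For fixed $u$, the vectors $r$ occurring in a $\lambda$-packing include no full coset of any $\langle v_j\rangle$. The second property now follows from Theorem 2.4. ∎

*Proof of Theorem 1.3.* Take $\Gamma$ from Lemma 7.1 with $\eta=\delta/p$, and put $g=|\Gamma|$. Embed its alphabet in $\Sigma$ for a large $q$, and let $N=\lambda q^k$.

Let $G$ be the set of cells that miss $\Gamma$. Its indicator is $1$ minus $1/p$ times the cell counts of $\Gamma$, so $G$ is balanced. It omits only $mg/p$ cells, so Theorem 2.1 applies for large $q$. Let $Z$ be a decomposition of $G$. It has $q^k-g/p$ points.

Give each point of $Z$ mass $\lambda/N$ and each point of $\Gamma$ mass $\lambda/(pN)$. This defines a $k$-wise uniform distribution $D'$.

Together, $\lambda$ copies of $Z$ have $N-\lambda g/p\ge N-g$ rows. Let $A$ consist of $\Gamma$ and any $N-g$ of these rows. Then $D_A$ exceeds $D'$ only on $\Gamma$, so
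$$\Delta_{\rm dist}(A)\le\frac gN\Big(1-\frac\lambda p\Big)=\frac g{pN}=:c.$$
In any repair, the unchanged rows of $\Gamma$ form a $\lambda$-packing. Hence
$$\Delta_{\rm row}(A)\ge(1-\eta)\frac gN=(\lambda+1-\delta)c.$$

It remains to enlarge the alphabet while keeping $c$ fixed. For a prime $t\ge n$, let $O$ be the Reed–Solomon code of length $n$ and dimension $k$ over $\mathbb F_t$. It is an orthogonal array of index one. Pair every row of $A$ coordinatewise with every row of $O$. This gives an array of index $\lambda$ over an alphabet of size $qt$.

Its distribution is within $c$ of the $k$-wise uniform distribution $D'\otimes D_O$. It contains one copy of $\Gamma$ for each row of $O$, and each copy must lose at least $(1-\eta)g$ rows. Both bounds therefore persist as $t\to\infty$. ∎

## References

[1] N. Alon, A. Andoni, T. Kaufman, K. Matulef, R. Rubinfeld, and N. Xie. Testing $k$-wise and almost $k$-wise independence. In *Proc. 39th STOC*, 2007.

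[2] N. Alon, O. Goldreich, and Y. Mansour. Almost $k$-wise independence versus $k$-wise independence. *Information Processing Letters*, 88, 2003.

[3] D. Arvanitakis, V. Chatziafratis, Y. Luo, and K. Makarychev. Strong refutation of ordering, phylogenetic, and ordinary CSPs, and new satisfiability and refutation thresholds for triplet and quartet reconstruction. arXiv:2607.13817.

[4] B. Barber, D. Kühn, A. Lo, D. Osthus, and A. Taylor. Clique decompositions of multipartite graphs and completion of Latin squares. *J. Combin. Theory Ser. A*, 151, 2017.

[5] S. O. Chan, T. d'Orsi, and J. Xu. Strongly refuting random CSP without literals. arXiv:2604.27336.

[6] S. Ehard, S. Glock, and F. Joos. Pseudorandom hypergraph matchings. *Combin. Probab. Comput.*, 29, 2020.

[7] H. Furstenberg and Y. Katznelson. A density version of the Hales–Jewett theorem. *J. Anal. Math.*, 57, 1991.

[8] F. Garbe, R. Hancock, J. Hladký, and M. Sharifzadeh. Limits of Latin squares. *Discrete Analysis*, 2023.

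[9] N. A. Gladkov, A. V. Kolesnikov, and A. P. Zimin. The multistochastic Monge–Kantorovich problem. arXiv:2008.07926.

[10] S. Glock, D. Kühn, A. Lo, and D. Osthus. The existence of designs via iterative absorption: hypergraph $F$-designs for arbitrary $F$. *Mem. Amer. Math. Soc.*, 284, 2023.

[11] W. T. Gowers. Hypergraph regularity and the multidimensional Szemerédi theorem. *Ann. of Math.*, 166, 2007.

[12] N. Harvey and A. Sahami. Explicit orthogonal arrays and universal hashing with arbitrary parameters. arXiv:2405.08787.

[13] P. E. Haxell and V. Rödl. Integer and fractional packings in dense graphs. *Combinatorica*, 21, 2001.

[14] D. S. Hochbaum. Approximation algorithms for the set covering and vertex cover problems. *SIAM J. Comput.*, 11, 1982.

[15] P. Keevash. The existence of designs. arXiv:1401.3665.

[16] P. Keevash. The existence of designs II. arXiv:1802.05900.

[17] G. Kuperberg, S. Lovett, and R. Peled. Probabilistic existence of regular combinatorial structures. *Geom. Funct. Anal.*, 27, 2017.

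[18] B. Nagle, V. Rödl, and M. Schacht. The counting lemma for regular $k$-uniform hypergraphs. *Random Structures and Algorithms*, 28, 2006.

[19] R. O'Donnell and Y. Zhao. On closeness to $k$-wise uniformity. arXiv:1806.03569.

[20] P. Raghavan and C. D. Thompson. Randomized rounding: a technique for provably good algorithms and algorithmic proofs. *Combinatorica*, 7, 1987.

[21] D. K. Ray-Chaudhuri and N. M. Singhi. On existence and number of orthogonal arrays. *J. Combin. Theory Ser. A*, 47, 1988.

[22] V. Rödl, M. Schacht, M. H. Siggers, and N. Tokushige. Integer and fractional packings of hypergraphs. *J. Combin. Theory Ser. B*, 97, 2007.

[23] V. Rödl and J. Skokan. Applications of the regularity lemma for uniform hypergraphs. *Random Structures and Algorithms*, 28, 2006.

[24] R. Rubinfeld and N. Xie. Robust characterizations of $k$-wise independence over product spaces and related testing results. *Random Structures and Algorithms*, 43, 2013.

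[25] G. Tarry. Le problème des 36 officiers. *C. R. Assoc. Française Avancement Sci.*, 1900–1901.

[26] K.-O. Widman. Hölder continuity of solutions of elliptic systems. *Manuscripta Math.*, 5, 1971.

[27] T. Batu, L. Fortnow, R. Rubinfeld, W. D. Smith, and P. White. Testing closeness of discrete distributions. *J. ACM*, 60, 2013.
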